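# A Short Derivation of the Proximity Operator of $(\ell_1/\ell_2)^2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jia, Prater-Bennette and Shen computed the proximity operator of $(\ell_1/\ell_2)^2$ by solving a nonconvex quadratic program on a part of the unit sphere. We give a direct proof of their result. Two elementary inequalities bound the objective function below by a convex quadratic that depends on one parameter. The intermediate value theorem provides a parameter for which the bound is attained at the minimizer of the quadratic. This determines all proximal points in every dimension. We also give short proofs of their reduction theorem for scale and signed permutation invariant functions and of their relaxation theorem for $\ell_1/\ell_2$.

**Keywords:** proximity operator, soft thresholding, $\ell_1/\ell_2$, $(\ell_1/\ell_2)^2$

**MSC Classification:** 90C26, 90C32, 65K05

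## 1 Introduction

This paper concerns the proximity operators of the functions
$$
h_p(u)=\left(\frac{\|u\|_1}{\|u\|_2}\right)^p \quad (u\neq0),\qquad h_p(0)=0,\qquad p=1,2.
$$
Like the $\ell_0$ norm, they measure sparsity [2] and are unaffected by scaling, permutations and sign changes. For a function $f$, a point $x\in\mathbb R^n$ and a number $\rho>0$, the set $\operatorname{prox}_{\frac1\rho f}(x)$ consists of the global minimizers of
$$
F(u)=\frac\rho2\|u-x\|_2^2+f(u). \tag{1}
$$

The main result of Jia, Prater-Bennette and Shen [1] is the explicit computation of this set for $f=h_2$. It is stated in Theorems 3.1, 3.2 and 3.6–3.8 of [1] and assembled in Algorithm 1 there. (All numbers refer to the April 2024 arXiv version.)

Their proof begins with a general reduction to the nonnegative part of the sphere, called the WRD procedure. Constant vectors and the dimension $n=2$ are handled separately. In the remaining cases they diagonalize a rank-two matrix and apply the optimality criterion of Tao and An [3] and a result of Martínez [4] on local-nonglobal minimizers. They then discard coordinates one at a time until an eigenvector becomes positive. The later papers [5, 6] refer to [1] for this operator, and we know of no other derivation.

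Our proof, given in Theorem 3.1, needs none of these steps. It uses the nonnegativity of a square, a coordinatewise bound for soft thresholding, and the intermediate value theorem. It shows that, outside a cube, the operator is a rescaled soft thresholding. The quadratic formula then gives the threshold.

The ingredients have earlier sources.

- The inequality $a^2/b\ge 2ta-t^2b$ for $b>0$ underlies the quadratic transform of fractional programming [7]. The closest use is by Zhang, Chen, Li and Zhou [6, Theorem 4.1], who apply it to models containing $h_2$ to obtain a necessary condition for a local minimum. Our observation is that, for (1), it can be made to certify a global minimum.
- Finding a soft threshold from a scalar equation is a familiar technique. It is used for projections onto intersections of $\ell_1$ and $\ell_2$ balls or spheres [8, 9] and for powers of the $\ell_1$ norm [10].
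- For $h_1$, an analytical solution is due to Tao [11], and a finite procedure based on quartic equations to Shen and Song [12]. We claim no priority for computing that operator.

The paper is organized as follows. Section 2 records the bound for soft thresholding and proves the WRD reduction. Section 3 proves the main theorem and deduces the statements of [1] about $h_2$. Section 4 applies the same bound to $h_1$, and Section 5 concludes. No proof relies on a result of the cited papers.

## 2 Invariant Functions and their Proximity Operators

We write $\mathbb R^n_+$ for the nonnegative orthant and $\mathbb R^n_\downarrow$ for the set of vectors with $x_1\ge\dots\ge x_n\ge0$. The unit vectors in $\mathbb R^n_+$ form $\mathbb S^{n-1}_+$. The closed Euclidean unit ball is $\mathbb B^n$, and its intersections with the two cones are $\mathbb B^n_+$ and $\mathbb B^n_\downarrow$. The vector of ones is $e$, the coordinate vectors are $e_i$, and $s_+=\max\{s,0\}$. Throughout,
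$$
\tau=\sqrt{2/\rho}.
$$

### 2.1 A property of soft thresholding

For $t\ge0$, define $S_t(x)_i=\operatorname{sign}(x_i)(|x_i|-t)_+$, and let $v=S_t(x)$. Then $|x_i-v_i|\le t$ for all $i$, and $x_i-v_i=t\operatorname{sign}(v_i)$ whenever $v_i\ne0$. Hence
$$
\langle x,u\rangle-t\|u\|_1\le\langle v,u\rangle\qquad\text{for all }u\in\mathbb R^n, \tag{2}
$$
with equality when $u$ is a nonnegative multiple of $v$.

### 2.2 Reformulation

The first step of the WRD procedure, the $w$-step, is the problem
$$
\min\left\{G(w):=f(w)-\frac\rho2\langle x,w\rangle^2:\ w\in\mathbb S^{n-1}_+\right\}. \tag{3}
$$
The next result is [1, Theorem 2.3]. Our main theorem does not depend on it, but we need it to recover the statements of [1] about (3). The completion of the square in the proof is taken from [1]. Permutation invariance and the rearrangement lemma of [1] are not needed.

**Theorem 2.1.** *Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous, and invariant under positive scaling and sign changes. Let $x\in\mathbb R^n_+$. Denote by $m$ the value of (3), by $W$ its solution set, and put $U=\{\langle x,w\rangle w:w\in W\}$. Then*
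$$
\operatorname{prox}_{\frac1\rho f}(x)\cap\mathbb R^n_+=
\begin{cases}
\{0\},&\text{if } f(0)<m,\\
\{0\}\cup U,&\text{if } f(0)=m,\\
U,&\text{if } f(0)>m.
\end{cases}
$$
*A vector $u$ is a proximal point if and only if $|u|=(|u_i|)_i$ is one and $u_i\ge0$ whenever $x_i>0$.*

*Proof.* The identity $F(u)-F(|u|)=\rho\langle x,|u|-u\rangle$, valid on the domain of $f$, proves the last assertion and lets us minimize over $\mathbb R^n_+$. Lower semicontinuity gives $W\neq\emptyset$ and $f(0)\le\liminf_{r\downarrow0}f(rw)=f(w)$.

The function $F-\frac\rho2\|x\|_2^2$ equals $f(0)$ at the origin. At $rw$, with $r>0$ and $w\in\mathbb S^{n-1}_+$, it equals
$$
G(w)+\frac\rho2\big(r-\langle x,w\rangle\big)^2\ \ge\ m.
$$
For finite $m$, equality holds exactly at the nonzero points of $U$. This settles the first two cases. It also settles the third, because there $0\notin U$: if $\langle x,w\rangle=0$, then $G(w)=f(w)\ge f(0)>m$. ∎

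In [1] the three cases are distinguished by the sign of $F(\langle x,w\rangle w)-F(0)$ for $w\in W$. The outcome is the same. This difference is $m-f(0)$ unless $\langle x,w\rangle=0$, and in that event $f(0)\le m$, so the origin is a proximal point.

The last assertion of Theorem 2.1 makes a small correction to [1], where all proximal points are said to be nonnegative. For example, let $f(u)=0$ if $|u_1|=|u_2|$ and $f(u)=1$ otherwise. With $\rho=2$ and $x=(1,0)$, the proximal points are $(\frac12,\pm\frac12)$.

## 3 The Proximity Operator of $h_2$

In this section $f=h_2$. We first determine the operator, then compute the threshold that appears in it, and finally recover the statements of [1].

### 3.1 General case: the operator on $\mathbb R^n$

**Theorem 3.1.** *Let $\rho>0$ and $x\in\mathbb R^n$.*

*(i) If $\|x\|_\infty\le\tau$, then*
$$
\operatorname{prox}_{\frac1\rho h_2}(x)=\{u:\ \langle x,u\rangle=\tau\|u\|_1=\|u\|_2^2\}.
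$$
*This set contains the origin, and it contains no other point if $\|x\|_\infty<\tau$.*

*(ii) If $\|x\|_\infty>\tau$, then the function*
$$
\varphi(t)=\sum_{i=1}^n(|x_i|-t)_+\,(t|x_i|-\tau^2)
$$
*has exactly one zero $t_\star$ in $(0,\tau)$, and*
$$
\operatorname{prox}_{\frac1\rho h_2}(x)=\left\{\frac{S_{t_\star}(x)}{1-t_\star^2/\tau^2}\right\}.
$$

*Proof.* We minimize
$$
E(u):=\tau^2\big(F(u)-F(0)\big)=\|u\|_2^2-2\langle x,u\rangle+\tau^2h_2(u).
$$
For every $t\ge0$,
$$
\tau^2h_2(u)\ge2t\|u\|_1-\frac{t^2}{\tau^2}\|u\|_2^2,\quad\text{with equality if and only if } t\|u\|_2^2=\tau^2\|u\|_1. \tag{4}
$$
This is trivial for $u=0$. Otherwise the two sides differ by $\big(\tau\|u\|_1/\|u\|_2-t\|u\|_2/\tau\big)^2$. Put $c=1-t^2/\tau^2$ and $v=S_t(x)$. Applying (4) and then (2), we obtain
$$
E(u)\ \ge\ c\|u\|_2^2-2\big(\langle x,u\rangle-t\|u\|_1\big)\ \ge\ c\|u\|_2^2-2\langle v,u\rangle. \tag{5}
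$$

(i) Take $t=\tau$. Then $c=0$ and $v=0$, so $E(u)\ge0=E(0)$. The minimizers are the points at which both inequalities in (5) are equalities, that is, $\|u\|_2^2=\tau\|u\|_1$ and $\langle x,u\rangle=\tau\|u\|_1$. If $\|x\|_\infty<\tau$, the second equation forces $u=0$.

(ii) The function $\varphi$ is continuous, with
$$
\varphi(0)=-\tau^2\|x\|_1<0<\tau\|S_\tau(x)\|_2^2=\varphi(\tau).
$$
So it has a zero in $(0,\tau)$. Let $t$ be any such zero. Then $c>0$, and $u_\star:=v/c$ is nonzero. Since $|x_i|=|v_i|+t$ on the support of $v$,
$$
0=\varphi(t)=t\|v\|_2^2-c\tau^2\|v\|_1=c^2\big(t\|u_\star\|_2^2-\tau^2\|u_\star\|_1\big).
$$
By the equality cases of (4) and (2), both inequalities in (5) are equalities at $u_\star$. But $u_\star$ is the unique minimizer of the quadratic on the right of (5). It is therefore the unique minimizer of $E$. The zero is unique as well, because $t=\tau^2\|u_\star\|_1/\|u_\star\|_2^2$. ∎

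### 3.2 Computing the threshold

The function $\varphi$ depends only on the numbers $|x_i|$, so let $0\ne x\in\mathbb R^n_\downarrow$. For $1\le k\le n$, set $a_k=\sum_{i\le k}x_i$, $b_k=\sum_{i\le k}x_i^2$, and
$$
\varphi_k(t)=\sum_{i\le k}(x_i-t)(tx_i-\tau^2)=-a_kt^2+(b_k+k\tau^2)t-\tau^2a_k.
$$
This concave quadratic satisfies $\varphi_k(0)<0\le\tau\sum_{i\le k}(x_i-\tau)^2=\varphi_k(\tau)$. Its smaller root
$$
t_k=\frac{b_k+k\tau^2-\sqrt{(b_k+k\tau^2)^2-4\tau^2a_k^2}}{2a_k} \tag{6}
$$
thus lies in $(0,\tau]$.

**Proposition 3.2.** *Let $x\in\mathbb R^n_\downarrow$ with $x_1>\tau$, and let $K\geq 1$ be the number of entries of $x$ that exceed $t_\star$. Then $t_\star=t_K$. Moreover, $x_k>t_k$ if and only if $k\le K$.*

*Proof.* Since $x_1>\tau$, both $\varphi$ and $\varphi_k$ are negative at $0$ and positive at $\tau$. Each has a single zero in between, namely $t_\star$ and $t_k$. From $\varphi_K(t_\star)=\varphi(t_\star)=0$ we get $t_\star=t_K$.

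If $x_k\le\tau$, the equality $\varphi_k(x_k)=\varphi(x_k)$ shows that $x_k>t_k$ is equivalent to $x_k>t_\star$. If $x_k>\tau$, both inequalities hold. ∎

This gives the following algorithm, which needs one sort and $O(n)$ further operations.

> **Algorithm 1: A proximal point of $h_2$**
>
> **Input:** $x\in\mathbb R^n$ and $\rho>0$.
>
> 1. If $\|x\|_\infty\le\tau$, return $0$.
> 2. Sort the numbers $|x_i|$ into a vector $y\in\mathbb R^n_\downarrow$, and compute (6) for $y$.
> 3. Let $K$ be the largest $k$ with $y_k>t_k$.
> 4. Return $S_{t_K}(x)/(1-t_K^2/\tau^2)$.

**Example 3.3.** Let $x=(2.5,1.5,1,0.5)$ and $\rho=1.8$. Then $t_4\approx0.546>x_4$ and $t_3\approx0.551<x_3$, so $K=3$. The proximal point has direction approximately $(0.8804,0.4286,0.2027,0)$, in agreement with [1, Example 3.9].

### 3.3 Special cases and the $w$-step

The computation of the operator is complete, and it remains to express it in the terms of [1]. Theorem 3.1(i) already contains the sparsity-promoting property [1, Theorem 3.10]. The number $t_n$ is written $\underline\alpha/(\rho\|x\|_1)$ in [1], and $x-t_ne$ is the eigenvector $\underline w$ used there. Items (a)–(e) below are, in order, Theorems 3.8, 3.6, 3.7, 3.1 and 3.2 of [1].

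**Corollary 3.4.** *Let $x\in\mathbb R^n_\downarrow$, let $W$ be the solution set of (3), and let $\mu$ be the number of indices $i$ with $x_1x_i>\tau^2$.*

*(a) If $\mu=0$, then $e_1\in W$. If $\mu\ge1$, the solution of (3) is obtained by appending zeros to the solution for $(x_1,\dots,x_\mu)$.*

*(b) If $x\neq0$ and $x_n>t_n$, then $w_\star=(x-t_ne)/\|x-t_ne\|_2$ is the only solution of (3), and $\langle x,w_\star\rangle w_\star$ is the only proximal point.*

*(c) If $x$ is not a multiple of $e$ and $x_n\le t_n$, then $w_n=0$ for every $w\in W$.*

*(d) If $x=\alpha e$ with $\alpha>0$, the set of proximal points is $\{0\}$ for $\alpha<\tau$, is $\{0\}\cup\{\alpha\|w\|_1w:w\in\mathbb S^{n-1}_+\}$ for $\alpha=\tau$, and is $\{x\}$ for $\alpha>\tau$.*

*(e) Let $n=2$ and $x_1>x_2$. If $x_1x_2\le\tau^2$, then $W=\{e_1\}$, and the set of proximal points is $\{0\}$, $\{0,x_1e_1\}$ or $\{x_1e_1\}$ according as $x_1<\tau$, $x_1=\tau$ or $x_1>\tau$. If $x_1x_2>\tau^2$, then $W=\{w_\star\}$ and the only proximal point is $\langle x,w_\star\rangle w_\star$, where*
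$$
w_\star=(\cos\theta,\sin\theta),\qquad \theta=\frac12\arctan\frac{2(x_1x_2-\tau^2)}{x_1^2-x_2^2}.
$$

*Proof.* We first describe $W$. If $x_1>\tau$, the proximal point is unique and nonzero, so Theorems 2.1 and 3.1 give
$$
W=\{w_\star\},\qquad w_\star=\frac{S_{t_\star}(x)}{\|S_{t_\star}(x)\|_2},\qquad \operatorname{prox}_{\frac1\rho h_2}(x)=\{\langle x,w_\star\rangle w_\star\}. \tag{7}
$$
If $x_1\le\tau$, then for $w\in\mathbb S^{n-1}_+$ the bound $0\le\langle x,w\rangle\le x_1\|w\|_1$ gives, as in [1],
$$
\tau^2G(w)\ge(\tau^2-x_1^2)\|w\|_1^2\ge\tau^2-x_1^2=\tau^2G(e_1). \tag{8}
$$
In this case $e_1\in W$, and every $w\in W$ has $w_i=0$ wherever $x_i<x_1$. We also note that
$$
x_k>t_k\quad\text{implies}\quad x_1x_k>x_1t_k\ge\tau^2, \tag{9}
$$
since $x_1t_k<\tau^2$ would make every term of $\varphi_k(t_k)$ negative.

(a) If $\mu=0$, use (8). Otherwise $x_1>\tau$, and (9) gives $K\le\mu$. The deleted entries are therefore at most $t_\star$, and removing them preserves the equation $\varphi(t_\star)=0$. Both vectors thus have the same threshold, and (7) applies to each.

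(b) By (9), $x_1>\tau$. Proposition 3.2 gives $K=n$ and $t_\star=t_n$. Now use (7).

(c) If $x_1>\tau$, then $K<n$ and (7) applies. Otherwise use (8) and $x_n<x_1$.

(d) For $\alpha>\tau$, substitute $t_\star=\tau^2/\alpha$ in Theorem 3.1(ii). For $\alpha\le\tau$, use Theorem 3.1(i). At $\alpha=\tau$ its conditions read $u\in\mathbb R^n_+$ and $\|u\|_2^2=\alpha\|u\|_1$.

(e) If $x_1\le\tau$, use (8) and Theorem 3.1(i). If $x_1>\tau$ and $x_1x_2\le\tau^2$, then $K=\mu=1$, and (7) applies. If $x_1x_2>\tau^2$, then $K=2$, since $K=1$ would give $x_2\le t_1=\tau^2/x_1$. By (7), the polar angle $\theta$ of $w_\star$ lies in $(0,\pi/4)$ and satisfies
$$
\tan2\theta=\frac{2(x_1-t_2)(x_2-t_2)}{(x_1-x_2)(x_1+x_2-2t_2)}=\frac{2(x_1x_2-\tau^2)}{x_1^2-x_2^2}.
$$
After clearing denominators, the last equality is the equation $\varphi_2(t_2)=0$. ∎

Multiples of $e$ are not explicitly excluded in [1, Theorem 3.7], but the exclusion is necessary. For $x=\alpha e$ with $0<\alpha\le\tau$, we have $t_n=x_n$ and $e_n\in W$.

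For $\mu\ge1$, Algorithm 1 of [1] starts at $k=\mu$ and lowers $k$ until $x_k>t_k$. Its two special branches, for a constant truncated vector and for $k=2$, are entered only when this inequality holds, by the proofs of (d) and (e). Since $K\le\mu$, Proposition 3.2 shows that it stops at $k=K$ with the vector (7). For $\mu=0$ it returns the origin. This proves its correctness.

## 4 The Proximity Operator of $h_1$

For $f=h_1$, Theorem 4.10 of [1] replaces (3) by the minimization of
$$
H(w)=\|w\|_1-\frac\rho2\langle x,w\rangle^2
$$
over the convex set $\mathbb B^n_\downarrow$. Inequality (2) proves that theorem and also reduces the problem to one variable. For $r\ge0$, put
$$
v_r=S_1(\rho rx),\qquad g(r)=\frac\rho2r^2-\|v_r\|_2.
$$
Let $w_r=v_r/\|v_r\|_2$ if $v_r\ne0$, and $w_r=0$ otherwise. The function $g$ is continuous and satisfies $g(r)\ge\frac\rho2r^2-\rho r\|x\|_2$. Hence its set $R$ of minimizers on $[0,\infty)$ is nonempty.

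**Theorem 4.1.** *Let $\rho>0$ and $x\in\mathbb R^n$.*

*(i) We have $\operatorname{prox}_{\frac1\rho h_1}(x)=\{rw_r:r\in R\}$.*

*(ii) If $x\in\mathbb R^n_\downarrow$, the minimizers of $H$ on $\mathbb B^n_\downarrow$ are the vectors $w_r$ with $r\in R$, and these satisfy $r=\langle x,w_r\rangle$. In particular, every minimizer $w$ is zero or solves (3), and $\langle x,w\rangle w$ is a proximal point.*

*Proof.* On $[0,\infty)\times\mathbb B^n$, define
$$
\Phi(r,w)=\frac\rho2r^2-\langle\rho rx,w\rangle+\|w\|_1=H(w)+\frac\rho2\big(r-\langle x,w\rangle\big)^2.
$$
By (2) and the Cauchy–Schwarz inequality,
$$
\Phi(r,w)\ge\frac\rho2r^2-\langle v_r,w\rangle\ge g(r).
$$
We have $\Phi(r,w)=g(r)$ at $w=w_r$, and only there if $r=0$ or $v_r\ne0$. Every positive $r\in R$ has $v_r\neq0$, because $g(r)\le g(0)=0$. So the minimizers of $\Phi$ are exactly the pairs $(r,w_r)$ with $r\in R$.

(i) Write $u=rw$, where either $(r,w)=(0,0)$, or $r>0$ and $\|w\|_2=1$. Then $F(u)-F(0)=\Phi(r,w)$, and all minimizers of $\Phi$ are pairs of this kind.

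(ii) Each $w_r$ lies in $\mathbb B^n_\downarrow$, and $\langle x,w\rangle\ge0$ on $\mathbb B^n_+$. The second expression for $\Phi$ therefore shows that the minimizers of $H$, on $\mathbb B^n_+$ as well as on $\mathbb B^n_\downarrow$, are the $w_r$ with $r\in R$, and that $r=\langle x,w_r\rangle$. A nonzero $w_r$ lies in $\mathbb S^{n-1}_+$, where $H=G$. ∎

Let $x\in\mathbb R^n_\downarrow$, let $r\in R$ be positive, and let $k$ be the number of nonzero entries of $v_r$. Squaring $r\|v_r\|_2=\langle x,v_r\rangle$ gives
$$
r^2(\rho^2b_kr^2-2\rho a_kr+k)=(\rho b_kr-a_k)^2.
$$
For $x\neq0$, the set $R$ is thus found by comparing the values of $g$ at $0$ and at the positive roots of $n$ quartics; compare [11, 12].

## 5 Conclusions

The proximity operator of $(\ell_1/\ell_2)^2$ follows from the lower bound (5) and one choice of its parameter. The same argument treats all dimensions and all inputs, and it identifies every minimizer. The eigenvector, the truncation rule and the special cases of [1] are consequences of the formula in Theorem 3.1. For $\ell_1/\ell_2$, the bound for soft thresholding gives the relaxation theorem of [1] together with an exact reduction to one variable.

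## References

[1] Jia, J., Prater-Bennette, A., Shen, L.: Computing proximity operators of scale and signed permutation invariant functions. arXiv:2404.00713 (2024)

[2] Lopes, M.E.: Unknown sparsity in compressed sensing: Denoising and inference. IEEE Transactions on Information Theory **62**(9), 5145–5166 (2016)

[3] Tao, P.D., An, L.T.H.: Difference of convex functions optimization algorithms (DCA) for globally minimizing nonconvex quadratic forms on Euclidean balls and spheres. Operations Research Letters **19**(5), 207–216 (1996)

[4] Martínez, J.M.: Local minimizers of quadratic functions on Euclidean balls and spheres. SIAM Journal on Optimization **4**(1), 159–176 (1994)

[5] Jia, J., Prater-Bennette, A., Shen, L.: Signal and image recovery with scale and signed permutation invariant sparsity-promoting functions. arXiv:2511.05777 (2025)

[6] Zhang, N., Chen, H., Li, Q., Zhou, J.: An efficient proximal algorithm for squared L1 over L2 regularized sparse recovery. arXiv:2511.05255 (2025)

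[7] Shen, K., Yu, W.: Fractional programming for communication systems, Part I: Power control and beamforming. IEEE Transactions on Signal Processing **66**(10), 2616–2630 (2018)

[8] Thom, M., Palm, G.: Efficient sparseness-enforcing projections. arXiv:1303.5259 (2013)

[9] Liu, H., Wang, H., Song, M.: A unified approach for projections onto the intersection of $\ell_1$ and $\ell_2$ balls or spheres. arXiv:1911.03946 (2019)

[10] Prater-Bennette, A., Shen, L., Tripp, E.E.: A constructive approach for computing the proximity operator of the $p$-th power of the $\ell_1$ norm. Applied and Computational Harmonic Analysis **67** (2023)

[11] Tao, M.: Minimization of $\ell_1$ over $\ell_2$ for sparse signal recovery with convergence guarantee. SIAM Journal on Scientific Computing **44**(2), A770–A797 (2022)

[12] Shen, L., Song, G.: Proximity operator of the $\ell_1$ over $\ell_2$ function. Preprint (cited from memory; details not verified)
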